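# Every Concave Rank Surrogate Recovers an Incoherent Matrix from Missing and Corrupted Entries

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Concave surrogates of the rank are widely used for matrix completion and Robust Principal Component Analysis (RPCA), but they lack the exact recovery theory of the nuclear norm. This paper gives such a theory for all of them at once. Let $M$ be an $n\times n$ matrix of rank $r$ and incoherence $\mu$, and observe about $C\mu rn\log(2\mu r)\log n$ random entries. With high probability, each tail sum of the singular values is then minimized by $M$ among all completions. Moreover, $M$ is the unique global minimizer of every concave surrogate, including the $L_p$ norm, SCAD, MCP, capped $L_1$, the truncated nuclear norm, and the rank itself. Nothing is assumed about the condition number, the curvature of the surrogate, or the competing matrices. The sample size is optimal up to the factor $\log(2\mu r)$. If residuals are penalized by a rescaled copy of the surrogate, recovery survives adversarial errors of any size in a fraction $c/(\mu r)$ of the observations of each row and column. This fraction is optimal in order.**

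## I. INTRODUCTION

Many tasks in image and signal processing reduce to restoring a low-rank matrix $M$ from entries that are incomplete or partly wrong. If $\Omega$ is the set of known positions, the ideal completion is the one of least rank. In practice the rank is replaced by a surrogate:

$$\min_X\ \hat g(X)=\sum_i g(\sigma_i(X))\quad\text{s.t. } X_{ij}=M_{ij},\ (i,j)\in\Omega. \tag{1}$$

The choice $g(\sigma)=\sigma$ gives the nuclear norm. A concave $g$ follows the rank more closely and often works better in experiments. Wu and Ding [1] designed a piecewise quadratic $g$, compared it with five other concave functions on completion problems, and carried such surrogates over to RPCA:

$$\min_X\ \hat g(X)+\lambda\|D-X\|_1, \tag{2}$$

where $D$ is $M$ plus sparse errors. Their analysis asks whether an algorithm reaches a stationary point. A more basic question is whether $M$ solves (1) or (2) at all.

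For the nuclear norm this is a well-known theorem [2][3]. Its proof uses a dual certificate, which gives only local information about a nonconvex objective. The difficulty is real: a bounded $g$ pays a fixed price for a rank-one component of any size, so the competitors of $M$ include arbitrarily large and highly coherent matrices. To our knowledge, no global recovery theorem for general concave $g$ was known under entrywise sampling.

The contributions are as follows. (A) We prove that, from a nearly optimal number of random entries, every completion $X\ne M$ satisfies

$$\sum_{i>k}\sigma_i(X)>\sum_{i>k}\sigma_i(M),\qquad k=0,1,\dots,r, \tag{3}$$

and that $M$ is the unique solution of (1) for all concave $g$ simultaneously. The case $k=0$ of (3) is nuclear norm recovery, and the case $k=r$ is uniqueness of the minimum-rank completion. (B) We extend the result to RPCA with missing entries and adversarial errors. This includes a global guarantee for (2). (C) We show that the tolerated number of errors cannot be improved in order, even when their positions are random. (D) The proofs use no certificate. They shrink the rows and columns of a distant competitor until a second-order bound applies, and then use one counting argument.

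**Notations**: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ the nuclear norm, and $\|\cdot\|_F$ the Frobenius norm. Singular values are in decreasing order. $A_i$ is the $i^{th}$ row of $A$. A *line* is a row or a column. For $U$ with orthonormal columns, $P_U=UU^T$. The letters $C,C_0,C_1,c$ denote positive absolute constants, which we do not optimize.

## II. BACKGROUND AND RELATED WORK

### A. Exact recovery by the nuclear norm

We use the standard incoherence model, with $n\ge2$ and $1\le r<n$. Rectangular matrices can be padded with zeros.

[**Assumption 1**]

(1) $U,V\in\mathbb R^{n\times r}$ are fixed matrices with orthonormal columns, and their rows have norm at most $\nu=\sqrt{\mu r/n}$. The matrix $M$ has column space $\operatorname{range}(U)$ and row space $\operatorname{range}(V)$.

(2) Each position belongs to $\Omega$ independently with probability $p$. Either $p=1$, or

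$$p\ \ge\ C_0\,\frac{\mu r\log(2\mu r)\log n}{n}. \tag{4}$$

Any method needs on the order of $\mu rn\log n$ entries [3]. For the nuclear norm, Chen [4] proved that $\mu rn\log^2n$ suffice, and Ding and Chen [5] obtained (4). Recent preprints remove the factor $\log(2\mu r)$ for the nuclear norm [6][7], and [7] also considers completion over finite fields. We do not improve the sample size for the nuclear norm.

Convex RPCA corrects a constant fraction of randomly placed errors under a stronger incoherence condition [8], and an adversarial fraction of order $1/(\mu r)$ in each line [9]. Errors and missing entries are treated together in [10].

### B. Nonconvex surrogates

[**Assumption 2**]

$g:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and not identically zero, with $g(0)=0$.

This covers the $L_p$ norm, capped $L_1$, ETP, SCAD, MCP, logarithmic penalties, and the regularizer of [1]. A jump at zero is allowed, so it also covers the rank.

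For sparse vectors, Gribonval and Nielsen [11] showed that uniform recovery by the $L_1$ norm implies recovery by every concave penalty. Matrix versions follow from [12][13]. These are the closest predecessors of our result. They require a measurement map whose kernel contains no nonzero low-rank matrix, and so they cease to apply as soon as one entry is missing.

Error bounds for weakly concave penalties are known under restricted convexity or isometry conditions [14][15]. Algorithms are studied in [16], and local convergence for a log-determinant surrogate is proved in [17]. Uniqueness among rank-$r$ completions of Frobenius norm at most $\|M\|_F$ is studied in [18]. Methods that fix the rank in advance have their own theory [19][20]. None of these results compares $M$ with all feasible matrices for a general concave $g$.

## III. PROPOSED RESCALING OF ROWS AND COLUMNS

Concave functions are mixtures of capped linear functions, so we first study

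$$f(X)=\sum_i\min\{\sigma_i(X),1\}.$$

This section is deterministic. We use the facts that $f(AXB)\le f(X)$ when $\|A\|,\|B\|\le1$, and that $\|AB\|_*\le\|A\|_F\|B\|_F$.

### A. Two inequalities for the capped surrogate

[**Lemma 1**]: For a square matrix $X$,

$$f(X)=\min_{\|R\|\le1}\ \|XR\|_*+\operatorname{tr}(I-R), \tag{5}$$

and the minimum is attained at $R=I-Q$ for an orthogonal projection $Q$. If $0\preceq S\preceq I$, then

$$\min\{f(XS),f(SX)\}\ \ge\ f(X)-\operatorname{tr}(I-S). \tag{6}$$

(*Proof*): Put $P=(RR^T)^{1/2}$ and $|X|=(X^TX)^{1/2}$. Then $0\preceq P\preceq I$, $\operatorname{tr}R\le\operatorname{tr}P$, and $\|XR\|_*=\||X|P\|_*\ge\operatorname{tr}(|X|P)$. In an eigenbasis of $|X|$, the objective in (5) is therefore at least $\sum_i(\sigma_iP_{ii}+1-P_{ii})\ge f(X)$. Equality holds when $Q$ projects onto the right singular vectors with $\sigma_i>1$.

Now let $Q$ be optimal for $XS$, and use $R=S(I-Q)$ in (5). Since $\operatorname{tr}(I-R)\le\operatorname{tr}(I-S)+\operatorname{tr}Q$, we get $f(X)\le f(XS)+\operatorname{tr}(I-S)$. Transposition gives the bound for $SX$. ∎

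[**Lemma 2**]: Let $M_0$ be square with compact SVD $U_0\Sigma V_0^T$. For every $H$,

$$f(M_0+H)\ge f(M_0)+\|(I-P_{U_0})H(I-P_{V_0})\|_*-\|P_{U_0}HP_{V_0}\|_*-\tfrac12\|H\|_F^2. \tag{7}$$

(*Proof*): Write $H_0=U_0^THV_0$ and $H_\perp=(I-P_{U_0})H(I-P_{V_0})$. Let $U_1\Sigma_1V_1^T$ be the compact SVD of $H_\perp$, and put $Y=U_0V_0^T+U_1V_1^T$. Then $\|Y\|\le1$ and $Y^TM_0=V_0\Sigma V_0^T$. The matrix $T=Y^TH$ satisfies

$$\operatorname{tr}T=\operatorname{tr}H_0+\|H_\perp\|_*,\qquad V_0^TTV_0=H_0,\qquad\|T\|_F\le\|H\|_F.$$

Let $Q$ be optimal in (5) for $M_0+H$. Put

$$Q_0=V_0^TQV_0,\qquad z=\operatorname{tr}Q-\operatorname{tr}Q_0=\|(I-P_{V_0})Q\|_F^2.$$

The matrix $Q-V_0Q_0V_0^T=(I-P_{V_0})Q+P_{V_0}Q(I-P_{V_0})$ has squared Frobenius norm at most $2z$. Hence

$$\begin{aligned}f(M_0+H)&\ge\operatorname{tr}Q+\operatorname{tr}\big(Y^T(M_0+H)(I-Q)\big)\\&\ge\big[\operatorname{tr}Q_0+\operatorname{tr}(\Sigma(I-Q_0))\big]+\operatorname{tr}(H_0(I-Q_0))+\|H_\perp\|_*+z-\sqrt{2z}\,\|H\|_F.\end{aligned}$$

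Since $0\preceq Q_0\preceq I$, the bracket is at least $f(M_0)$ and the next term is at least $-\|H_0\|_*$. The last two terms sum to at least $-\frac12\|H\|_F^2$. ∎

### B. The rescaling

The quadratic term makes (7) useless for large $H$. We therefore shrink the large lines of $H$ by a one-sided form of Sinkhorn scaling [21]. This keeps every zero entry of $H$ equal to zero.

Write $H^\perp=(I-P_U)H(I-P_V)$, and define the *line norm*

$$\|H\|_\diamond=\min_{H=H'+H''}\ \sum_i\|\text{row }i\text{ of }H'\|+\sum_j\|\text{column }j\text{ of }H''\|. \tag{8}$$

It is dual to the largest norm of a line, which was used in [4]. In particular,

$$\|H\|_F\le\|H\|_\diamond,\qquad\langle H,Y\rangle\le\nu\|H\|_\diamond\ \text{ if all lines of }Y\text{ have norm at most }\nu. \tag{9}$$

[**Lemma 3**]: For every $H$ there are diagonal matrices $\Lambda_1,\Lambda_2$, with diagonal entries in $(0,1]$, such that all lines of $K=\Lambda_1H\Lambda_2$ have norm at most $\nu$. Equality holds on each *shrunk* line, meaning a line whose factor is below 1. Moreover,

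$$f(M+H)-f(M)\ \ge\ \|K^\perp\|_*-10\nu\|K\|_\diamond. \tag{10}$$

(*Proof*): Minimize the coercive function

$$\sum_{i,j}H_{ij}^2e^{-a_i-b_j}+\nu^2\Big(\sum_ia_i+\sum_jb_j\Big)$$

over $a_i,b_j\ge0$, and take the factors $e^{-a_i/2}$ and $e^{-b_j/2}$. The derivative in $a_i$ is $\nu^2-\|K_i\|^2$. It is nonnegative, and it vanishes if $a_i>0$. The same holds for columns. This proves the first claims.

Let $s_1$ rows and $s_2$ columns be shrunk, and put $h=\|K\|_F$. By (9),

$$s_1\nu^2\le h^2,\qquad s_2\nu^2\le h^2,\qquad h^2\le\nu\|K\|_\diamond,\qquad\|P_UKP_V\|_*\le\nu\|K\|_\diamond. \tag{11}$$

For the last bound, test $K$ against $UOV^T$ with $O$ orthogonal.

Let $M_0=\Lambda_1M\Lambda_2$, which has rank $r$. The matrices $S_1=U^T\Lambda_1U$ and $S_2=V^T\Lambda_2V$ lie between $0$ and $I$, and $\operatorname{tr}(I-S_l)\le s_l\nu^2$ for $l=1,2$. Applying (6) twice gives

$$f(M_0)\ge f\big(S_1(U^TMV)S_2\big)\ge f(M)-2h^2. \tag{12}$$

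Let $U_0,V_0$ be the singular vector matrices of $M_0$. Since $\operatorname{range}(U_0)=\operatorname{range}(\Lambda_1U)$,

$$\|P_{U_0}-P_U\|_F^2=2\|(I-P_{U_0})U\|_F^2\le2\|(I-\Lambda_1)U\|_F^2\le2h^2,$$

and likewise for $V_0$. Apply (7) to $M_0+K$. Replacing $U_0,V_0$ by $U,V$ changes each of its two nuclear norms by at most $2\sqrt2h^2$. Since $M_0+K=\Lambda_1(M+H)\Lambda_2$, (12) now gives

$$f(M+H)\ge f(M_0+K)\ge f(M)+\|K^\perp\|_*-\|P_UKP_V\|_*-\big(\tfrac52+4\sqrt2\big)h^2.$$

Together with (11), this yields (10). ∎

## IV. NONCONVEX SURROGATE FOR RPCA WITH MISSING ENTRIES

Let $D=M+E$ be observed on $\Omega$, where $E$ is sparse. With missing entries, model (2) becomes

$$\min_X\ \hat g(X)+\lambda\sum_{(i,j)\in\Omega}|D_{ij}-X_{ij}|. \tag{13}$$

If $g$ is bounded, (13) cannot tolerate errors of arbitrary size. Indeed, $X=D$ costs at most $n\sup g$, while the cost of $X=M$ grows with the errors.

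For gross errors we penalize the residuals by a rescaled copy of $g$:

$$\min_X\ \hat g(X)+\lambda\sum_{(i,j)\in\Omega}\bar g(D_{ij}-X_{ij}),\qquad\bar g(x)=\nu^2g\big(|x|/\nu^2\big). \tag{14}$$

The scale reflects that an incoherent component with singular value $\sigma$ has entries of size at most $\nu^2\sigma$. Linear $g$ gives convex RPCA. The choice $g(\sigma)=1$ for $\sigma>0$ gives the original model with the rank and the $L_0$ norm.

## V. RECOVERY ANALYSIS

We need one property of $\Omega$. A *weighting* of a matrix $H$ assigns a weight $x_i$ to each row and $y_j$ to each column, all of them integer powers of 2, such that for some $A,B,F,G$,

$$H=AV^T+UB^T+FG^T,\qquad\max\{\nu\|A_i\|,\|F_i\|^2\}\le x_i,\qquad\max\{\nu\|B_j\|,\|G_j\|^2\}\le y_j. \tag{15}$$

The number of columns of $F$ and $G$ is arbitrary. Put $W=\sum_ix_i+\sum_jy_j$ and $w_{ij}=\max\{x_i,y_j\}$. Then $|H_{ij}|\le3w_{ij}$. For a cutoff $\beta>0$, let

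$$q_{ij}=H_{ij}^2/w_{ij}\ \text{ if }w_{ij}\le\beta,\qquad q_{ij}=0\ \text{ otherwise}.$$

Throughout, $\varepsilon=1/500$.

[**Lemma 4**]: Under Assumption 1, with probability at least $1-n^{-10}$, every matrix $H$, every weighting of $H$ and every cutoff satisfy

$$\sum_{i,j}q_{ij}\ \le\ \frac{32}{p}\sum_{(i,j)\in\Omega}q_{ij}+\frac{\varepsilon^2W}{\nu^2}. \tag{16}$$

The proof is in the Appendix. Call this event $\mathcal E$. It does not involve $g$, the errors, or the singular values of $M$. When $p=1$ it always holds.

[**Theorem 1**]: On $\mathcal E$, the following holds for every $M$ in Assumption 1, every $g$ in Assumption 2, every $H$, every $m\ge1$, and every set $\Gamma$ with at most $m$ positions in each line:

$$\hat g(M+H)-\hat g(M)+\frac{C_1\nu^2}{p}\sum_{\Omega}\bar g(H_{ij})\ \ge\ \frac1{100m}\sum_{\Gamma}\bar g(H_{ij})+\frac{\nu^2}{4}\,g\Big(\frac{\|H\|_F}{\nu}\Big). \tag{17}$$

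(*Proof*): Assume $H\ne0$. First take $g(\sigma)=\min\{\sigma,1\}$, so that $\hat g=f$ and $\bar g(x)=\min\{|x|,\nu^2\}$. Let $K$ be given by Lemma 3, and put

$$\Delta=\|K^\perp\|_*+\nu\|K\|_\diamond>0,\qquad\Psi=\sum_\Omega\bar g(H_{ij}).$$

*Step 1: $K$ has a weighting with $W\le7\Delta$.* Let $K=K'+K''$ attain the minimum in (8). Put $A=K'V$ and $B=(K'')^TU$. The remainder is

$$Z=K-AV^T-UB^T=K^\perp+P_UK'(I-P_V)+(I-P_U)K''P_V.$$

Expand $K'$ by rows and $K''$ by columns. Since $\|P_Ue_i\|,\|P_Ve_j\|\le\nu$, we obtain $\|Z\|_*\le\Delta$. Use the SVD to write $Z=FG^T$ with $\|F\|_F^2=\|G\|_F^2=\|Z\|_*$.

The numbers $\nu\|A_i\|+\|F_i\|^2$ and $\nu\|B_j\|+\|G_j\|^2$ have total at most $\nu\|K\|_\diamond+2\Delta\le3\Delta$. Round the positive ones up to powers of 2, and replace zeros by sufficiently small powers of 2. This gives the weighting.

*Step 2: the line norm is small.* Take $\beta=\nu^2/\varepsilon$, and form $q_{ij}$ for $K$. Assign each entry to the heavier of its two lines, with ties going to the row.

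On a line of weight $x\le\beta$, the assigned entries have squared norm equal to $x$ times the sum of their $q_{ij}$. There are at most $W/\beta$ other lines, and each has norm at most $\nu$. By the Cauchy–Schwarz inequality,

$$\nu\|K\|_\diamond\le\nu\Big(W\sum_{i,j}q_{ij}\Big)^{1/2}+\varepsilon W.$$

If $q_{ij}\ne0$, then $|K_{ij}|\le3\nu^2/\varepsilon$. Also $|K_{ij}|\le|H_{ij}|$. Hence $q_{ij}\le3|K_{ij}|\le(9/\varepsilon)\bar g(H_{ij})$ for these entries, and (16) gives

$$\nu\|K\|_\diamond\le2\varepsilon W+\Big(\frac{288\nu^2W\Psi}{\varepsilon p}\Big)^{1/2}\le3\varepsilon W+\frac{72\nu^2\Psi}{\varepsilon^2p}.$$

The right side of (10) equals $\Delta-11\nu\|K\|_\diamond$, and $33\varepsilon W\le231\varepsilon\Delta\le\Delta/2$. With $C_1=792/\varepsilon^2$, we obtain

$$f(M+H)-f(M)+\frac{C_1\nu^2}{p}\Psi\ \ge\ \frac\Delta2. \tag{18}$$

*Step 3: $\Delta$ controls the right side of (17).* By (11), at most $2\Delta/\nu^2$ lines are shrunk. Each contributes at most $m\nu^2$ to the sum over $\Gamma$. Outside these lines, $|H_{ij}|=|K_{ij}|\le3(x_i+y_j)$. Therefore

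$$\sum_\Gamma\bar g(H_{ij})\le2m\Delta+3mW\le23m\Delta.$$

Either $K=H$ or some line of $K$ has norm $\nu$. Thus

$$\Delta\ge\nu\|K\|_F\ge\nu\min\{\|H\|_F,\nu\}=\nu^2g(\|H\|_F/\nu).$$

Each term on the right of (17) is therefore at most $\Delta/4$, and (18) proves (17) for this $g$.

*Step 4: general $g$.* Apply the result to $M/\tau$ and $H/\tau$, and multiply by $\tau$. This proves (17) for $\min\{\sigma,\tau\}$ with any $\tau>0$.

For fixed $M$ and $H$, inequality (17) is linear in $g$ and involves only finitely many of its values. Interpolate $g$ linearly between zero and these arguments, and extend the interpolant by a constant. By Assumption 2, the result is a nonnegative combination of functions $\min\{\sigma,\tau\}$. Hence (17) holds for $g$. ∎

[**Theorem 2**]: On $\mathcal E$, let $X$ be any matrix that agrees with $M$ on $\Omega$. Then, for every $g$ in Assumption 2,

$$\hat g(X)\ \ge\ \hat g(M)+\frac{\nu^2}4\,g\Big(\frac{\|X-M\|_F}{\nu}\Big), \tag{19}$$

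so $M$ is the unique global minimizer of (1). For $0\le k\le r$, with $\sigma_0(M)=\infty$,

$$\sum_{i>k}\sigma_i(X)-\sum_{i>k}\sigma_i(M)\ \ge\ \frac\nu4\min\{\|X-M\|_F,\ \nu\sigma_k(M)\}. \tag{20}$$

In addition, $M$ is the unique completion minimizing $\sum_ic_i\sigma_i(X)$ whenever $0\le c_1\le\dots\le c_n$ and $c_{r+1}>0$. This includes the truncated nuclear norm [22] with at most $r$ singular values omitted.

(*Proof*): Inequality (19) is (17) with $H=X-M$ and $\Gamma$ empty. Uniqueness follows because $g$ is positive on $(0,\infty)$. Linear $g$ gives (20) for $k=0$.

For $k\ge1$, take $g(\sigma)=\min\{\sigma,\tau\}$ with $\tau=\sigma_k(M)$. Then

$$\hat g(M)=k\tau+\sum_{i>k}\sigma_i(M),\qquad\hat g(X)\le k\tau+\sum_{i>k}\sigma_i(X),$$

and (20) follows from (19).

Finally, $\sum_ic_i\sigma_i=\sum_{k=0}^{n-1}(c_{k+1}-c_k)\sum_{i>k}\sigma_i$, with $c_0=0$. All coefficients are nonnegative, and one with $k\le r$ is positive. The tail sums of $M$ vanish for $k>r$, so (20) gives the last claim. ∎

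[**Theorem 3**]: On $\mathcal E$, let $D=M+E$, where $E$ has at most $m\ge1$ nonzero observed entries in each line. Their positions and values may depend on $M$ and $\Omega$. Let $g$ satisfy Assumption 2.

(a) For errors of any size, $M$ is the unique global minimizer of (14) if

$$\frac{C_1\mu r}{np}\le\lambda\le\frac1{200m}. \tag{21}$$

Such a $\lambda$ exists whenever $m\le c\,np/(\mu r)$, and the same $\lambda$ works for all $g$.

(b) Suppose that $g(\sigma)\le a\sigma$ for all $\sigma$, and that $|E_{ij}|\le b$ with $b>0$. Then $M$ is the unique global minimizer of (13) if

$$\frac{C_1a\mu r}{np}\le\lambda\le\frac{\bar g(b)}{200\,m\,b}. \tag{22}$$

For $p=1$ both statements are deterministic.

(*Proof*): Let $X=M+H$ with $H\ne0$, and let $\Gamma$ be the set of corrupted observations.

(a) The function $\bar g$ is even and subadditive, so $\bar g(E_{ij}-H_{ij})-\bar g(E_{ij})\ge-\bar g(H_{ij})$. The objective at $X$ therefore exceeds the objective at $M$ by at least

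$$\hat g(X)-\hat g(M)+\lambda\sum_\Omega\bar g(H_{ij})-2\lambda\sum_\Gamma\bar g(H_{ij}).$$

By (17) and (21), this is at least $\frac{\nu^2}4g(\|H\|_F/\nu)>0$.

(b) On $\Gamma$ we have $|E_{ij}-H_{ij}|-|E_{ij}|\ge|H_{ij}|-2\min\{|H_{ij}|,b\}$. The excess is therefore at least

$$\hat g(X)-\hat g(M)+\lambda\sum_\Omega|H_{ij}|-2\lambda\sum_\Gamma\min\{|H_{ij}|,b\}.$$

Now $|x|\ge\bar g(x)/a$, and Assumption 2 gives $\min\{|x|,b\}\le b\,\bar g(x)/\bar g(b)$. By (17) and (22), the excess is again positive. ∎

Coherent matrices can be treated by sampling their important lines more often, as was done for the nuclear norm in [23].

[**Corollary 1**]: Let $M$ be any $n\times n$ matrix of rank $r$, with singular vector matrices $U,V$. Put

$$k_i=1+\lfloor n\|U_i\|^2/r\rfloor,\qquad l_j=1+\lfloor n\|V_j\|^2/r\rfloor.$$

Observe each entry independently with probability $\min\{1,\,Ck_il_j\,r\log(2r)\log n/n\}$. The expected number of observations is $O(rn\log(2r)\log n)$. With probability at least $1-n^{-10}$, (3) holds for every other completion, and $M$ uniquely solves (1) for every $g$ in Assumption 2.

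(*Proof*): The count follows from $\sum_ik_i\le2n$ and $\sum_jl_j\le2n$. Replace row $i$ by $k_i$ copies divided by $\sqrt{k_i}$, do the same for columns with $l_j$, and pad with zeros to size $2n$. This injective linear map preserves nonzero singular values. The image of $M$ satisfies Assumption 1(1) with $\mu=2$.

Sample the larger grid at rate $\min\{1,Cr\log(2r)\log n/n\}$, and reveal an original entry whenever one of its copies is sampled. These events are independent and have at most the stated probabilities. We can therefore couple the revealed set to be a subset of the observed set. Every completion of $M$ then maps to a completion of its image, and Theorem 2 applies. ∎

## VI. EXAMPLES AND LIMITS

### A. The piecewise regularizer

The regularizer of [1] has initial slope 2. On its first segment $[0,p_1]$ it satisfies $g(\sigma)\ge\sigma$. For errors bounded by $\nu^2p_1$, Theorem 3(b) shows that model (2) recovers $M$ exactly when $2C_1\mu r/n\le\lambda\le1/(200m)$.

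The completion experiments in [1] replace the constraint in (1) by a squared residual. Theorem 1 also applies there. Any $X$ whose objective value is no larger than that of $M$ has $\hat g(X)\le\hat g(M)$, and therefore

$$g\big(\|X-M\|_F/\nu\big)\le\frac{4C_1}{p}\sum_\Omega\bar g(X_{ij}-M_{ij}). \tag{23}$$

If $g$ is continuous at zero, such $X$ tend to $M$ as their residuals on $\Omega$ tend to zero. This holds even when $g$ is bounded.

### B. The number of errors

Take $p=1$ and let $r$ divide $n$. Let $u_1,\dots,u_r$ be the normalized indicator vectors of $r$ equal blocks, and let $M=\sigma\sum_lu_lu_l^T$. Then $\mu=1$, and Theorem 3(a) tolerates $cn/r$ errors per line.

[**Proposition 1**]: Let $g$ satisfy Assumption 2, be continuous, and be constant on $[\tau,\infty)$, with $\tau\le\sigma$. If one row of $E$ has more than $n/r$ entries of size at least $\nu^2\tau$, then this $M$ does not minimize (14) for any $\lambda>0$.

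(*Proof*): Let the row be $v^T$, with index $i$. Put $X_t=M+e_i(tu_1+v)^T$. Row $i$ of $D-X_t$ has only $n/r$ nonzero entries, so the error term decreases by at least $\lambda\nu^2g(\tau)$. On the other hand,

$$X_t+\frac\sigma t\,u_1v^T=(\sigma u_1+te_i)(u_1+v/t)^T+\sigma\sum_{l\ge2}u_lu_l^T$$

has rank at most $r$. Since $X_t$ has rank at most $r+1$, we get $\hat g(X_t)\le rg(\tau)+g(\sigma\|v\|/t)$. The right side tends to $\hat g(M)$ as $t\to\infty$. ∎

The positions of the errors play no role in this argument. Thus the fraction $1/(\mu r)$ is optimal in order for (14) as a class, even for randomly placed errors.

### C. Local minima

The theorems concern global minimizers, and they do not extend to local ones. Suppose that $g$ is constant on $[\tau,\infty)$, that $(1-\nu^2)\sigma_r(M)>\tau$, and that $(i,j)\notin\Omega$.

As $t\to\infty$, one singular value of the completion $M+te_ie_j^T$ diverges. The others tend to those of $M$ with row $i$ and column $j$ deleted, of which $r$ are at least $(1-\nu^2)\sigma_r(M)$. For large $t$, this completion has rank $r+1$ and all its nonzero singular values exceed $\tau$. It is therefore a local minimizer of (1).

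## VII. CONCLUSION

From a nearly optimal number of random entries, an incoherent matrix minimizes every tail sum of singular values among its completions, and it is the unique global minimizer of every concave rank surrogate. The same inequality gives exact recovery for nonconvex RPCA with an optimal order of adversarial errors.

In this regime all the models (1) share one solution, which the nuclear norm finds in polynomial time. Differences between surrogates must therefore come from the algorithm, from inexact fitting or noise, or from smaller samples. We leave open whether the factor $\log(2\mu r)$ in (4) can be removed for all surrogates at once.

## APPENDIX

(*Proof of Lemma 4*): The case $p=1$ is immediate, so assume (4). We show that each level set of $q$ lies in a set with a short description. Such a set cannot be badly undersampled by $\Omega$. The approach is related to generalization bounds for the max-norm [24] and to level-set proofs of restricted isometry [25]. The descriptions use the perceptron argument [26] and random hyperplanes [27].

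By appending two columns to $F$ and $G$, we may assume $\|F_i\|^2=x_i$ and $\|G_j\|^2=y_j$ without changing $FG^T$.

*Levels.* Put $\eta=\varepsilon^2/(2\mu r)$. The entries with $q_{ij}\le\eta w_{ij}$ contribute at most

$$\eta nW=\varepsilon^2W/(2\nu^2) \tag{24}$$

to the left side of (16). For each integer power $\gamma$ of 2, let

$$\mathcal S_\gamma=\{(i,j):\ \gamma<q_{ij}\le2\gamma,\ \ q_{ij}>\eta w_{ij}\}.$$

At level $\gamma$, call a line *light* if its weight is below $\gamma/256$. Call any other line *active* if its weight is at most $\min\{\beta,2\gamma/\eta\}$, and *excluded* otherwise.

A position is *eligible* if at least one of its lines is active and neither is excluded. At such a position, $w_{ij}$ is the weight of an active line. Every position of $\mathcal S_\gamma$ is eligible, because $q_{ij}\le9w_{ij}$ gives $\gamma/9<w_{ij}\le\min\{\beta,2\gamma/\eta\}$. Define

$$b_\gamma=\frac{\text{total weight of the active lines}}{\gamma}+\text{number of excluded lines}.$$

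*Descriptions.* We claim that, if $\mathcal S_\gamma$ is nonempty, there is a set $\mathcal T_\gamma$ with

$$\mathcal S_\gamma\subseteq\mathcal T_\gamma\subseteq\{(i,j):q_{ij}>\gamma/4\} \tag{25}$$

that can be decoded from a binary string of length at most $Cb_\gamma\log n$. The decoding rule depends only on $n,\nu,U,V$.

Divide $H,A,B,\beta$ and the weights by $\gamma$, and divide $F,G$ by $\sqrt\gamma$. This reduces the claim to $\gamma=1$. The string lists the excluded lines, and the active lines with their weights. It also contains two records for each active line.

The first record approximates $A_i$. Put $t=\sqrt{x_i}/16$ and start from $\tilde A_i=0$. While some $j$ satisfies $|\langle A_i-\tilde A_i,V_j\rangle|>t$, add $\pm(t/\nu^2)V_j$ to $\tilde A_i$, using the sign of that inner product. Each step decreases $\|A_i-\tilde A_i\|^2$ by at least $t^2/\nu^2$. There are thus at most $\nu^2\|A_i\|^2/t^2\le256x_i$ steps, and we record their indices and signs. At the end,

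$$|\langle A_i-\tilde A_i,V_j\rangle|\le\sqrt{x_i}/16\quad\text{for all }j. \tag{26}$$

For a light row, (26) holds with $\tilde A_i=0$, since $x_i\le\sqrt{x_i}/16$. The vectors $B_j$ are treated in the same way, using the rows of $U$.

The second record approximates $\langle F_i,G_j\rangle$. Let $\zeta_1,\zeta_2,\dots$ be independent standard Gaussian vectors. An active line of weight $x$ records the signs of the inner products of its vector, $F_i$ or $G_j$, with the first $N(x)=\lceil512\pi^2x\log n\rceil$ of them.

For an active row and an active column, put $z=\min\{x_i,y_j\}$. Let $\phi_{ij}$ be the fraction of disagreements among their first $N(z)$ signs. Its mean is $\theta_{ij}/\pi$, where $\theta_{ij}$ is the angle between $F_i$ and $G_j$. Hoeffding's inequality gives

$$\Pr\Big\{|\pi\phi_{ij}-\theta_{ij}|>\frac1{16\sqrt z}\Big\}\le2n^{-4}.$$

There are at most $n^2$ pairs, so some choice of the Gaussian vectors makes all these estimates accurate. Record the signs for that choice. The decoder needs only the signs, and

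$$\big|\sqrt{x_iy_j}\cos(\pi\phi_{ij})-\langle F_i,G_j\rangle\big|\le\sqrt{w_{ij}}/16. \tag{27}$$

If one of the two lines is light, the estimate zero has the same accuracy.

By (15), (26) and (27), the decoder obtains at each eligible position both $w_{ij}$ and a number $\tilde H_{ij}$ with $|\tilde H_{ij}-H_{ij}|\le\frac3{16}\sqrt{w_{ij}}$. Let $\mathcal T_1$ consist of the eligible positions with $|\tilde H_{ij}|>\frac34\sqrt{w_{ij}}$. It contains $\mathcal S_1$, and each of its positions has $q_{ij}>(9/16)^2>1/4$.

An excluded line uses $O(\log n)$ bits. An active line of weight $x\ge1/256$ uses $O(x\log n)$ bits. This proves the claim.

*Union bound.* For a fixed set $\mathcal T$,

$$\mathbb E\,e^{-|\mathcal T\cap\Omega|}=\big(1-p(1-e^{-1})\big)^{|\mathcal T|}\le e^{-p|\mathcal T|/2}.$$

By Markov's inequality, $p|\mathcal T|\le2|\mathcal T\cap\Omega|+2u$ except with probability $e^{-u}$. Use $u=2k+10\log n$ for every set decoded from a string of length $k\ge1$. The total failure probability is at most $n^{-10}\sum_{k\ge1}2^ke^{-2k}\le n^{-10}$.

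This event does not involve $H$, its weighting, or the cutoff. If $\mathcal S_\gamma$ is nonempty, then $b_\gamma\ge1/256$. On the event, (25) therefore gives

$$p|\mathcal S_\gamma|\le2\,\big|\{(i,j)\in\Omega:q_{ij}>\gamma/4\}\big|+Cb_\gamma\log n \tag{28}$$

at every level.

*Summation.* A line of weight $x$ is active only if $\eta x/2\le\gamma\le256x$, which allows $O(\log(2\mu r))$ levels. It is excluded only if $\gamma\le256x$, and these values of $\gamma$ sum to at most $512x$. Hence

$$\sum_\gamma\gamma b_\gamma\le CW\log(2\mu r).$$

Also, the powers of 2 below $4q_{ij}$ sum to at most $8q_{ij}$. Multiply (28) by $2\gamma/p$, sum over $\gamma$, and add (24):

$$\sum_{i,j}q_{ij}\le\frac{32}p\sum_\Omega q_{ij}+\frac{C\log(2\mu r)\log n}{p}\,W+\frac{\varepsilon^2W}{2\nu^2}.$$

If $C_0$ in (4) is large enough, the middle term is at most $\varepsilon^2W/(2\nu^2)$. This proves (16). ∎

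## REFERENCES

[1] C.-Y. Wu and J.-J. Ding, "Nonconvex approach for sparse and low-rank constrained models with dual momentum," arXiv:1906.02433.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

[3] E. J. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2010.

[4] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2015.

[5] L. Ding and Y. Chen, "Leave-one-out approach for matrix completion: Primal and dual analysis," *IEEE Trans. Inf. Theory*, 2020.

[6] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[7] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[8] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[9] D. Hsu, S. M. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inf. Theory*, 2011.

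[10] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Trans. Inf. Theory*, 2013.

[11] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, 2007.

[12] M.-C. Yue and A. M.-C. So, "A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery," *Appl. Comput. Harmon. Anal.*, 2016.

[13] S. Foucart, "Concave Mirsky inequality and low-rank recovery," *SIAM J. Matrix Anal. Appl.*, 2018.

[14] H. Gui, J. Han, and Q. Gu, "Towards faster rates and oracle property for low-rank matrix estimation," *ICML*, 2016.

[15] A. Sagan and J. E. Mitchell, "Provable low rank plus sparse matrix separation via nonconvex regularizers," arXiv:2109.12713.

[16] R. Mazumder, D. F. Saldana, and H. Weng, "Matrix completion with nonconvex regularization: Spectral operators and scalable algorithms," arXiv:1801.08227.

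[17] C. Kümmerle and C. Mayrink Verdun, "A scalable second order method for ill-conditioned matrix completion from few samples," *ICML*, 2021.

[18] M.-F. Balcan, Y. Liang, D. P. Woodruff, and H. Zhang, "Matrix completion and related problems via strong duality," arXiv:1704.08683.

[19] R. Ge, C. Jin, and Y. Zheng, "No spurious local minima in nonconvex low rank problems: A unified geometric analysis," *ICML*, 2017.

[20] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048.

[21] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, 1964.

[22] Y. Hu, D. Zhang, J. Ye, X. Li, and X. He, "Fast and accurate matrix completion via truncated nuclear norm regularization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[23] Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, "Completing any low-rank matrix, provably," *J. Mach. Learn. Res.*, 2015.

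[24] R. Foygel and N. Srebro, "Concentration-based guarantees for low-rank matrix reconstruction," *COLT*, 2011.

[25] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," *SODA*, 2016.

[26] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Symp. Math. Theory of Automata*, 1962.

[27] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, 1995.
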